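# Backtracking Finds the Cubic-Regularized Non-Convex Newton Step, but Exact Line Search Can Miss It

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a small fixed step globally minimizes a non-convex quadratic with cubic regularization. We ask which line searches keep this property. For Armijo's rule the answer is a threshold. From a natural half-space, steps of any length with sufficient-decrease constant $\sigma\ge 1/3$ lead to the global minimizer, and no smaller constant suffices. For $\sigma>1/3$ we recover the fixed-step convergence rates. We also settle two conjectures of Carmon and Duchi. Their guarded exact line search attains the fixed-step rates. In contrast, exact line search over all positive steps, started at the origin, converges to a non-global local minimizer on an open set of three-dimensional instances.

## 1 Introduction

Consider the problem
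$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x)=\tfrac12x^TAx+b^Tx+\tfrac\rho3\|x\|^3,\tag{1}$$
with $A$ symmetric and $\rho>0$. It defines the step of the cubic-regularized Newton method [8, 10, 12]. When $A$ is indefinite, $f$ can have saddle points and a local minimizer that is not global. Carmon and Duchi [6] proved that gradient descent,
$$x_{t+1}=x_t-\eta_t\nabla f(x_t),\tag{2}$$
nevertheless finds the global minimizer at nearly the rates of convex optimization, if it starts at the origin with a small fixed step.

Step sizes are more often chosen by a line search. The most common one shrinks a trial step until Armijo's condition [2] holds:
$$f(x_{t+1})\le f(x_t)-\sigma\eta_t\|\nabla f(x_t)\|^2.\tag{3}$$
Any $\sigma\in(0,1)$ gives convergence to critical points, and textbooks suggest $10^{-4}$ [13] or values between $0.01$ and $0.3$ [5]. Problem (1) raises a different question: *does the value of $\sigma$ decide whether the limit is the global minimizer?*

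The same question applies to exact line search, which takes $\eta_t\in\arg\min_{\eta\in C_t}f(x_t-\eta\nabla f(x_t))$. Section 5 of [6] shows that $C_t=\mathbb R$ can fail by taking a negative step. It also proves global convergence, without a rate, for the *guarded* interval
$$C_t=\Big[0,\ 1\big/\big[u_t^TAu_t+\rho\|x_t\|\big]_+\Big],\qquad u_t=-\nabla f(x_t)/\|\nabla f(x_t)\|.\tag{4}$$
On numerical evidence, it suggests that (4) has the fixed-step rates, and that $C_t=[0,\infty)$ also finds the global minimizer.

### 1.1 Outline of our contribution

In Section 2 we show that the critical Armijo constant is $1/3$. The analysis in [6] keeps the iterates in a half-space whose only critical point is the global minimizer. Armijo steps can leave this half-space. For $\sigma\ge1/3$, however, a step that leaves it ends below every non-global critical value.

In Section 3 we give non-asymptotic rates for every $\sigma>1/3$ and for the guarded search (4). The proofs are in Section 4. The fixed-step proof depends on $\|x_t\|$ being monotone, which is false under line search. We instead view the half-space as hyperbolic space and track the distance to the solution.

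In Section 5 we show that $C_t=[0,\infty)$ can fail.

### 1.2 Related work

The closest results are those of [6], revisited in [7], where the rates for gradient descent again assume a fixed step. Beck and Vaisbourd [4] use the same half-space for the trust-region subproblem, and Wang and Abernethy [14] study momentum on (1). Krylov subspace methods are faster than gradient descent [7], and we do not improve on their complexity. To our knowledge, no dimension-free rate of global convergence was known for (2) under any line search.

We borrow several ideas. The distance inequality (10) adapts the usual convex analysis of backtracking [3]. Non-Euclidean metrics are used to study gradient flows in [15]. The gap-dependent part of Lemma 4.1 is an analogue of an error bound of Jiang and Li [11]. The end of Appendix B uses the description of steepest descent on quadratics due to Akaike [1] and Forsythe [9].

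## 2 Preliminaries and basic convergence guarantees

Let $\gamma=-\lambda_{\min}(A)$ and $\beta=\|A\|_2$. Let $\mathsf{gap}$ be the distance from $\lambda_{\min}(A)$ to the next distinct eigenvalue. In Sections 2–4 we assume the following.

**Assumption A.** The projection of $-b$ on the bottom eigenspace of $A$ is a positive multiple of a unit vector $v_1$. The projection of $x_0$ on that eigenspace is a non-negative multiple of $v_1$.

We write $x^{(1)}=v_1^Tx$ and $H=\{x:x^{(1)}\ge0\}$. If the bottom eigenvalue is simple, the assumption says that $b^{(1)}\ne0$ and $x_0\in H$. It allows the origin and the Cauchy point. We stop the iteration if the gradient vanishes.

### 2.1 The objective and a single step

**Proposition 2.1** ([6, Propositions 2.1 and 2.2]). *The global minimizer $x_\star$ is unique and is the only critical point in $H$. It satisfies $a:=\rho\|x_\star\|-\gamma>0$.*

Expanding both sides shows that, for all $x$ and $y$,
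$$f(y)=f(x)+\nabla f(x)^T(y-x)+\tfrac12(y-x)^T(A+\rho\|x\|I)(y-x)+\tfrac\rho6(\|y\|-\|x\|)^2(2\|y\|+\|x\|).\tag{5}$$
Put $\nu(x)=\rho\|x\|-\gamma$. By (5), every non-global critical point has $\nu<0$.

Let $r_\star=\|x_\star\|$ and $A_\star=A+\rho r_\star I\succeq aI$. At a point $x$ we write
$$r=\|x\|,\quad g=\nabla f(x),\quad G=\|g\|,\quad \Delta=f(x)-f(x_\star),\quad \delta=x-x_\star,\quad D=\|\delta\|^2,$$
$$e=\rho(r-r_\star)=\nu-a,\qquad Q=\delta^TA_\star\delta\ge aD,\qquad P=e(r^2-r_\star^2)\ge0.$$
Identity (5) and the formula $g=A_\star\delta+ex$ give
$$Q/2+P/6\le\Delta\le Q/2+P/3,\qquad G^2\ge2\nu\Delta,\tag{6}$$
$$g^T\delta=Q+(P+eD)/2\ge\Delta+\nu D/2.\tag{7}$$
When $r\ge r_\star$, the term $P/6$ in (6) improves to $P/4$.

A subscript $+$ refers to the next iterate $x_+=x-\eta g$. Let $\ell=\eta G$ and $\chi=1-\eta\nu$. Then
$$x_+^{(1)}=\chi x^{(1)}+\eta|b^{(1)}|,\tag{8}$$
so steps with $\chi\ge0$ preserve $H$. By (7),
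$$D_+=(1-\eta e)D-\eta(2Q+P)+\ell^2,\tag{9}$$
$$D_+\le\chi D-2\eta\Delta+\ell^2.\tag{10}$$

The same factor $\chi$ appears in (8) and (10), so it cancels from the ratio
$$\Psi=D/x^{(1)}.$$
In the Poincaré half-space model, the distance from $x$ to $x_\star$ is $\operatorname{arcosh}(1+\Psi/(2x_\star^{(1)}))$. For example, (3) with $\sigma=1/2$ turns (10) into $D_++2\eta\Delta_+\le\chi D$. Every such step therefore stays in $H$ and reduces this distance, even next to a saddle point.

### 2.2 The threshold for Armijo's rule

Smaller values of $\sigma$ allow $\chi<0$. The next lemma controls those steps.

**Lemma 2.2.** *If $\nu(x)>0$ and $h=\nu(x)-\nu(y)>0$, then*
$$f(x)-f(y)\le\frac{\|\nabla f(x)+\nabla f(y)\|^2}{6h}+\frac{\|\nabla f(x)\|^2}{6\nu(x)}.$$

**Proof.** Combining (5) with the same identity for $x$ and $y$ exchanged gives
$$f(x)-f(y)=\tfrac12(\nabla f(x)+\nabla f(y))^T(x-y)-\tfrac h4\|x-y\|^2+\frac{h^3}{12\rho^2}\le\frac{\|\nabla f(x)+\nabla f(y)\|^2}{4h}+\frac{h^3}{12\rho^2}.$$
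On its own, (5) gives
$$f(x)-f(y)\le\frac{\|\nabla f(x)\|^2}{2\nu(x)}-\frac{h^3}{6\rho^2}.$$
Add $2/3$ of the first bound to $1/3$ of the second. ∎

**Theorem 2.3.**

1. *If the steps are bounded away from zero and satisfy (3) with $\sigma\ge1/3$, then $x_t\to x_\star$.*
2. *For every $\sigma<1/3$ there are an instance, a point $x_0\in H$ and a trial step for which backtracking stops at a non-global local minimizer.*
3. *If $\sigma<4/45$ and the shrinking factor is at most $1/2$, this can happen with $x_0=0$.*

**Proof.** For part 1, the iterates are bounded and $\sum_tG_t^2<\infty$, so all limit points are critical. If $\chi_t\ge0$ for all $t$, they lie in $H$ and Proposition 2.1 applies. Otherwise some step has $\eta\nu>1$. Let $y$ be any non-global critical point. Lemma 2.2 applies with $h>\nu$ and gives
$$f(x_+)<f(x)-G^2/(3\nu)\le f(y).$$
Hence $y$ is not a limit point.

For parts 2 and 3, take $f(x)=|x|^3/3-x^2/2-cx$ on $\mathbb R$, with $c=m(1-m)$ and $1/2<m<1$. Its non-global local minimizer is $-m$. The step $\eta=(k+m)/f'(k)$ leads from a point $k>x_\star$ to $-m$. It satisfies (3) whenever
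$$\sigma\le\frac{f(k)-f(-m)}{(k+m)f'(k)}.$$
This ratio tends to $1/3$ as $k\to\infty$, which proves part 2.

As $m\uparrow1$, the ratio tends to $(k-1)(2k+1)/(6k(k+1))$, which equals $4/45$ at $k=3/2$. Fix $k$ slightly below $3/2$ and use the trial step $\bar\eta=k/c$. For $m$ near $1$, the step from $0$ to $k$ is accepted, because $k^3/3-k^2/2<0$.

The quotient $\eta/\bar\eta$ is continuous in $m$ and tends to zero. We may therefore choose $m$ near $1$ so that it is a power of the shrinking factor. All longer trials from $k$ land below $-2$, where $f>0$, and are rejected. Thus $x_2=-m$. ∎

## 3 Non-asymptotic convergence rates

Define
$$R=\max\{\|x_0\|,r_\star\},\qquad L=\beta+2\rho R,\qquad \mathsf{gap}'=\min\{\mathsf{gap},\rho r_\star\}.$$
For $0<\varepsilon\le LR^2/2$ and $0<\underline\eta\le1/L$, let
$$\mathcal T=\min\left\{\frac1{\rho\|x_\star\|-\gamma},\ \sqrt{\frac{R^2}{\varepsilon\,\mathsf{gap}'}},\ \frac{R^2}{\varepsilon}\right\},\qquad \Lambda=\log\frac{LR^3}{\underline\eta\,|b^{(1)}|\,\varepsilon}.$$
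In Sections 3 and 4 and Appendix A, the symbols $C$, $O(\cdot)$ and $\lesssim$ involve only universal constants.

**Theorem 3.1.** *Let the steps satisfy $\eta_t\ge\underline\eta$ and (3) with $\sigma\in(1/3,1/2]$. Then $f(x_t)\le f(x_\star)+\varepsilon$ for all*
$$t\ge\frac{C}{(\sigma-1/3)^2}\cdot\frac{\mathcal T\Lambda}{\underline\eta}.$$

**Theorem 3.2.** *Let the steps be chosen by the guarded exact line search (4), and put $\underline\eta=1/(20L)$. Then $f(x_t)\le f(x_\star)+\varepsilon$ for all $t\ge C\,L\,\mathcal T\Lambda$.*

We make three remarks.

(i) For the initializations of [6] we have $R=\|x_\star\|$, and $\mathcal T$ gives the three regimes of [6, Theorem 3.1]. Both bounds contain a single logarithm. Its argument differs: ours has $LR/|b^{(1)}|$ where theirs has $1+\max\{\gamma,0\}^2/(4\rho|b^{(1)}|)$.

(ii) Suppose backtracking uses trial steps of at least $\bar\eta$ and shrinking factor $\zeta$. Lemma 4.1 shows that we may take $\underline\eta=\min\{\bar\eta,\zeta/(20L)\}$. The method needs no bound on $\|A\|_2$ or $\|x_\star\|$.

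(iii) Theorem 3.1 places no upper limit on the steps. The trial step may come from any rule, including exact line search.

## 4 Proofs of main results

### 4.1 Bounds common to both methods

**Lemma 4.1.** *Suppose that every step before time $t$ either ends with $r_+\le r_\star$ or satisfies*
$$D_+\le(1-\eta e)D-\eta\Delta_+.\tag{11}$$
*Then the following hold at $x_t$.*

1. *$D\le16R^2$ and $r\le5R$.*
2. *If $x_t\in H$ and $\Delta\ge\varepsilon$, then $D\le32\,\mathcal T\Delta$.*
3. *For $0\le\eta\le1/(20L)$, the value $f(x_t-\eta g)$ is strictly decreasing in $\eta$, and (3) holds with $\sigma=1/2$.*

**Proof.** If (11) holds and $D_+>D$, then $e<0$ and $\Delta_+\le|e|D\le4\rho r_\star^3$. By (5), this forces $r_+\le3r_\star$. So every step has $D_+\le\max\{D,16r_\star^2\}$, which proves part 1.

In part 2, the first and third terms of $\mathcal T$ follow from $\Delta\ge aD/2$ and part 1. For the second term, let $\delta_\perp=\delta-\delta^{(1)}v_1$. By Assumption A, this vector is orthogonal to the whole bottom eigenspace. Hence (6) gives
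$$\|\delta_\perp\|^2\le2\Delta/\mathsf{gap},\qquad (r-r_\star)^2\le6\Delta/(\rho r_\star).$$
Since $x^{(1)}$ and $x_\star^{(1)}$ are non-negative,
$$(\delta^{(1)})^2\le\big|(x^{(1)})^2-(x_\star^{(1)})^2\big|\le(r+r_\star)(|r-r_\star|+\|\delta_\perp\|).$$
Thus $D\le6R(|r-r_\star|+2\|\delta_\perp\|)\le32R\sqrt{\Delta/\mathsf{gap}'}$.

For part 3, we have $G\le20LR$. The segment therefore stays in the ball of radius $6R$, on which $f$ is $6L$-smooth. ∎

In this setting, a step from $H$ with $\chi\ge0$, $\eta\ge\underline\eta$ and $\Delta_+>\varepsilon$ ends at a point with
$$\underline\eta|b^{(1)}|\le x^{(1)}\le5R,\qquad \frac{2\varepsilon}{5L}\le D\le16R^2,\qquad \Delta\le40LR^2.$$
Over such points, each of $\log\Psi$, $\log D$ and $\log\Delta$ varies by $O(\Lambda)$. We use this fact repeatedly, along with $L\mathcal T\ge1$ and $\Lambda\ge\log2$.

### 4.2 Proof of Theorem 3.1

Condition (3) gives $\ell^2\le3\eta(\Delta-\Delta_+)$, and (6) gives $2Q+P\ge3\Delta$. Thus (9) implies (11), and Lemma 4.1 applies. Put $\omega=\sigma-1/3\le1/6$. We count the steps with $\Delta_+>\varepsilon$, splitting them at the first step with $\chi<\omega$.

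**Before that step.** The iterates remain in $H$. If $\eta G^2\le\Delta$, then (10) gives $D_++\eta\Delta_+\le\chi D$. By (8) and Lemma 4.1, $\log\Psi$ then falls by at least $\log(1+\underline\eta/(32\mathcal T))$.

If instead $\eta G^2>\Delta$, then $\Delta_+\le2\Delta/3$, so there are $O(\Lambda)$ such steps. For them, (7) gives
$$\eta\Delta+\tfrac12(1-\chi)D\le\ell\sqrt D\le\sqrt{3\eta\Delta D}\le\tfrac12\eta\Delta+\tfrac32D.$$
Hence $\eta\Delta\le(2+\chi)D$, and (10) yields $D_+\le2(1+\chi)D$. Each such step raises $\log\Psi$ by at most $\log(2+2/\omega)$. This phase therefore lasts $O(\mathcal T\Lambda\log(1/\omega)/\underline\eta)$ steps.

**After that step.** Let $x\in H$ be its starting point, so that $\eta\nu>1-\omega$. Every $y$ with $f(y)\le f(x_+)$ satisfies
$$f(x)-f(y)\ge\sigma(1-\omega)\frac{G^2}{\nu}\ge\Big(\frac13+\frac\omega2\Big)\frac{G^2}\nu.$$
In particular $\nu\ge G^2/(3\Delta)$. Since (7) gives $G^2\ge\Delta^2/D$, we obtain $\nu\ge1/(96\mathcal T)$.

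If $\nu(y)\le\omega\nu$, Lemma 2.2 gives
$$(G+\|\nabla f(y)\|)^2\ge(1-\omega)(1+3\omega)G^2\ge(1+\omega/2)^2G^2,$$
so $\|\nabla f(y)\|^2\ge\omega^2G^2/4\ge\omega^2\nu\Delta/2$. If $\nu(y)>\omega\nu$, we apply (6) at $y$. In both cases,
$$\|\nabla f(y)\|^2\ge\tfrac12\omega^2\nu\,(f(y)-f(x_\star)).$$
By (3), every later step multiplies $\Delta$ by at most $1-\omega^2\underline\eta/(576\mathcal T)$. The theorem follows. ∎

### 4.3 Proof of Theorem 3.2

The guarded search does not enforce (3), so we classify its steps directly. Let $D_c=ar_\star/\rho$. Appendix A proves the following lemma.

**Lemma 4.2.** *Every guarded step satisfies $\chi\ge0$ and*
$$D_+\le D-\tfrac12\eta\Delta_++C\eta aD^2/D_c.\tag{12}$$
*It also has at least one of the following types.*

- *(I) $D_+\le\chi D-\eta\Gamma$, where $\Gamma=\max\{aD_+/2,\ \Delta_+-aD/2\}$.*
- *(II) $r_+<r_\star$, $\ 0<\chi\le1$, $\ D_+\le CD$, and $\Delta_+\le C\sqrt\chi\,(\Delta-\Delta_+)$.*
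- *(III) $r_+<r_\star$, $\ D_+\le CD_c$, and $(aD_+)^2\le96\Delta_+(\Delta-\Delta_+)$.*

Type I implies (11). Lemma 4.1 therefore applies, and $\eta_t\ge1/(20L)$. Again we count only steps with $\Delta_+>\varepsilon$.

Let $\Phi=\log\Psi+M\log\Delta$, where $M\ge1$. A type II step changes $\Phi$ by at most
$$\log(C/\chi)-M\log\big(1+1/(C\sqrt\chi)\big),$$
which is at most $-1$ for a large universal $M$.

A type I step has $\Psi_+\le\Psi/(1+\eta\Gamma/D_+)$. If $\Delta_+\le\Delta/2$, it lowers $\Phi$ by at least $\log2$. Otherwise $\Gamma/D_+\gtrsim1/\mathcal T$ by Lemma 4.1, because either $\Gamma\ge\Delta_+/2$ or $a\ge\Delta/(2D)$. So any run of consecutive steps of types I and II has length $O(L\mathcal T\Lambda)$.

It remains to handle type III. After the first such step, $D\le CD_c$. Take a large constant $C'$. As long as $\Delta_+\ge C'aD_c$, inequality (12) gives $D_+\le D-\eta\Delta_+/4$, so $\log D$ falls by $\gtrsim1/(L\mathcal T)$ per step. Within $O(L\mathcal T\Lambda)$ steps, we thus have $\Delta\le C'aD_c$.

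From then on, each type III step that ends with $D_+>D_c/(16C)$ lowers $\Delta$ by $\gtrsim aD_c$. There are only $O(1)$ of these. After another $O(L\mathcal T\Lambda)$ steps, we therefore reach $D\le D_c/(16C)$.

Now put $z=\eta\Delta_+/D_+\ge\eta a/2$. Inequality (12) becomes
$$D_+\le\frac{1+z/8}{1+z/2}\,D.$$
The bound on $D$ persists, and $z\gtrsim1/(L\mathcal T)$. This last phase also takes $O(L\mathcal T\Lambda)$ steps. ∎

## 5 Failure of exact line search with positive steps

**Theorem 5.1.** *There is a non-empty open set of instances $(A,b,\rho)$ with $d=3$ and $b^{(1)}\ne0$ on which exact line search with $C_t=[0,\infty)$, started at the origin, converges to a non-global local minimizer. Ties may be broken arbitrarily.*

The first iterate is the Cauchy point, so starting there fails too. This section and Appendix B use their own notation.

### 5.1 Exact line search for large $\rho$

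Take $A=B-\rho I$. Up to an additive constant,
$$f(x)=q(x)+\tfrac\rho6(\|x\|-1)^2(2\|x\|+1),\qquad q(x)=\tfrac12x^TBx+b^Tx.$$
We study a sequence of runs with $\rho\to\infty$. The coefficients of $q$ may vary between runs, provided they converge. Since $f(x_t)\le q(-b/\|b\|)$, we have $\|x_t\|\to1$ uniformly over $t\ge1$.

For $n=x/\|x\|$, let $w(x)=(I-nn^T)\nabla q(x)$ and $\tau(x)=-w(x)/\|w(x)\|$. The unit search direction is
$$u=-\cos\alpha\ n+\sin\alpha\ \tau,\qquad\alpha\in(0,\pi).$$
We say that the runs *reach* $(y,\psi)$ if, along a subsequence, they have iterates with $x_t\to y$ and $\alpha_t\to\psi$ modulo $\pi/2$.

The iterates follow the gradient flow of $q$ on the unit sphere. Meanwhile, every second search ray meets the sphere at a distant point, and the method jumps there if that point is better. Appendix B proves the two lemmas that make this precise.

**Lemma 5.2.** *Suppose the runs reach $(y(0),\psi_0)$ with $\psi_0\ge0$. Let $y'=\tau(y)$ on $[0,\bar s]$, where $w(y)\neq0$ and $\psi_0+\bar s<\pi/2$. With $\psi=\psi_0+s$, define*
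$$z(s)=-\cos2\psi\ y(s)+\sin2\psi\ y'(s),\qquad F(s)=q(z(s))-q(y(s)).$$
*Then one of the following holds along a subsequence.*

1. *$F\ge0$ on $[0,\bar s]$, and the runs reach $(y(\bar s),\psi_0+\bar s)$.*
2. *(Jump.) For some $s\in[0,\bar s]$, we have $F(s)\le0$ and $F\ge0$ on $[0,s)$, and two consecutive iterates converge to $y(s)$ and $z(s)$.*

**Lemma 5.3.** *Let $\bar y$ be a local minimizer of $q$ on the unit sphere of $\mathbb R^3$, with Riemannian Hessian eigenvalues $0<h_1<h_2$. Let $\bar\psi\in(0,\pi/2)$, and suppose that $q>q(\bar y)$ at angular distance $\pi-2\bar\psi$ from $\bar y$. If the runs reach a pair close enough to $(\bar y,\bar\psi)$, then for large $\rho$ these runs converge to local minimizers of $f$ that tend to $\bar y$.*

We also need the gradient after a jump. If $y$ and $z$ are unit vectors with $q(y)=q(z)$, direct expansion gives
$$(z-y)^T(w(y)+w(z))=(1-y^Tz)\,b^T(z-y).$$
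The new gradient is orthogonal to the jump. So after a jump with $F(s)=0$, it converges to
$$g=w(z)-\big(b^T(z-y)+\|w(y)\|\tan\psi\big)\,z.\tag{13}$$

### 5.2 Proof of Theorem 5.1

We fix a small $\kappa>0$, then a much smaller $\theta_0>0$, and then a large $K$. Put $\varphi_0=\pi/4-\kappa/2$ and
$$B=\operatorname{diag}(0,1,K),\qquad b=-\tfrac14(\sin\theta_0,\ \cos\theta_0,\ \tan\varphi_0).$$
The global minimizer has a positive first coordinate. We first let $\rho\to\infty$ through the lemmas. The asymptotic notation below refers to $K\to\infty$, and we pass to subsequences freely.

Write points of the sphere as $(\cos\varphi\sin\theta,\ \cos\varphi\cos\theta,\ \sin\varphi)$. On the equator, $q$ equals
$$E(\theta)=\tfrac12\cos^2\theta-\tfrac14\cos(\theta-\theta_0).$$
At $\theta_0=0$ this is $\frac12(\cos\theta-\frac14)^2-\frac1{32}$. Let $\theta_1=\theta_0+\pi/2+\kappa$ and $\theta_2=\theta_1+\pi$. Then
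$$E'(\theta_0)<0,\qquad E(\theta_1)-E(\theta_2)=\tfrac12\sin\kappa.$$
Each of $E(\theta_0)-E(\theta_1)$, $E'(\theta_1)$ and $-E'(\theta_2)$ is as close to $1/4$ as we wish.

**The flow.** The gradient flow on the sphere is
$$\dot\varphi=-\tfrac K2\sin2\varphi+O(1),\qquad\dot\theta=-E'(\theta)+O(\varphi^2),$$
with smooth remainders that do not involve $K$. Differentiating gives $\ddot\varphi=-(K\cos2\varphi+O(1))\dot\varphi+O(1)$.

If $|\varphi(0)|\le\varphi_0$, it follows that $|\varphi|\le\max\{|\varphi(0)|,O(1/K)\}$ at all times. Also $\varphi,\dot\varphi=O(1/K)$ from time $K^{-1/2}$ on. Before that time, $\theta$ has variation $o(1)$ and $\varphi$ has variation $|\varphi(0)|+o(1)$. In arclength, the flow line thus converges to a meridian arc followed by an arc of the equator.

**The first jump.** The Cauchy point tends to $(\theta,\varphi)=(\theta_0,\varphi_0)$ and has $\alpha=\pi/2$. Apply Lemma 5.2 with $\psi_0=0$. For each small fixed $s'>0$,
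$$F(\varphi_0+s')\to E(\theta_1-s')-E(\theta_0+s')<0.$$
So a jump occurs at some $s_K$, with $s_K\to s\le\varphi_0$. The inequality $F(s_K)\le0$ implies
$$(z^{(3)})^2\le(y^{(3)})^2+O(1/K).$$

Suppose $s<\varphi_0$. Then $y^{(3)}\to\sin(\varphi_0-s)$ and $z^{(3)}\to-\sin(\varphi_0+s)$, which forces $s=0$. But for small $s_K$,
$$|z^{(3)}|=\cos2s_K\,y^{(3)}+\sin2s_K\,|y'^{(3)}|\ge y^{(3)}.$$
This gives $F(s_K)\ge2\|b\|-o(1)$, a contradiction.

Hence $s=\varphi_0$, and $y^{(3)}$, $z^{(3)}$ and $y'^{(3)}$ all tend to zero. The flow equations then give $y^{(3)}=O(1/K)$. The jump goes from longitude $\theta_0+o(1)$ to longitude $\theta_1+o(1)$, and $F(s_K)=0$ gives
$$K(z^{(3)})^2\to2(E(\theta_0)-E(\theta_1)).$$
The quantity $\|w(z)\|^2/K$ has the same limit, which is close to $1/2$. The bracket in (13) is bounded and at least $1/4$. So the runs reach $(z,\psi_1)$, where
$$0<\psi_1\to0,\qquad K\psi_1^2\ge1/10.$$

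**The second jump.** Apply Lemma 5.2 from this pair, reusing the letters $y$ and $z$. For each small fixed $s>0$,
$$F(s)\to E(\theta_2+s)-E(\theta_1-s)<0.$$
So a jump occurs at some $s_K\to0$, from longitude $\theta_1+o(1)$ to longitude $\theta_2+o(1)$. This jump leaves $H$. With $\xi=y'^{(3)}$, it satisfies
$$z^{(3)}=-\cos2\psi\,y^{(3)}+\xi\sin2\psi,\qquad K\big[(z^{(3)})^2-(y^{(3)})^2\big]\le\sin\kappa+o(1).$$

We know that $K(y^{(3)})^2=O(1)$. If $K|y^{(3)}|\to\infty$, then $\xi\to-\operatorname{sign}y^{(3)}$. The left side of the inequality would then be at least $0.4-o(1)$, because $\psi\ge\psi_1$. This is impossible for small $\kappa$.

Hence $y^{(3)}=O(1/K)$, so $s_K>0$ and $F(s_K)=0$. We obtain
$$K(z^{(3)})^2\to\sin\kappa,\qquad z^{(3)}\sim2\psi\xi,\qquad\xi^2\le3\kappa.$$
Since $w(y)^{(3)}=Ky^{(3)}+b^{(3)}+o(1)$ and $\xi$ is small, we also have $|Ky^{(3)}|\le1$.

**The next step.** By (13), $g^Tz\to\frac12\sin\kappa>0$, so the next ray points into the sphere. Put $h=y+z=2\psi(y'+o(1))$. Since $g\perp z-y$, the ray meets the sphere again at
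$$p=z-(g^Th)\,g/\|g\|^2.$$
Let a hat denote the first two coordinates. We have
$$g^{(3)}\sim Kz^{(3)}\sim2K\psi\xi,\qquad \hat g=O(1),\qquad g^Th=2g^Tz=O(1),$$
$$\hat g^T\hat h=2\psi\big(E'(\theta_2)\sqrt{1-\xi^2}+o(1)\big).$$
Therefore
$$Kp^{(3)}=-Ky^{(3)}-K\frac{\hat g^T\hat h}{g^{(3)}}+o(1)=-Ky^{(3)}+\frac{|E'(\theta_2)|\sqrt{1-\xi^2}+o(1)}{\xi}.$$
It follows that $K(p^{(3)})^2=O(\psi^2)\to0$. Thus $q(p)\to E(\theta_2)$, while $q(z)\to E(\theta_1)$, and the line search moves to $p$.

Because $\kappa$ is small, $w(p)^{(3)}$ has the sign of $\xi$ and magnitude at least $1$. The direction $u=-g/\|g\|$ tends to $(0,0,-\operatorname{sign}\xi)$. So $u^T\tau(p)$ is bounded below by a positive constant, while $0<u^Tp\to0$. The next direction is orthogonal to $u$, so it has
$$\cot\alpha=\frac{u^T\tau(p)}{u^Tp}\to+\infty.$$
The runs thus reach $(p,\psi_2)$ with $0<\psi_2\to0$.

**Capture.** The flow from $p$ converges to a local minimizer $\bar y$ of $q$. Its longitude is $\bar\theta+o(1)$, where $\bar\theta$ is the local minimizer of $E$ near $3\pi/2+\arcsin\frac14$. Its Hessian eigenvalues are $E''(\bar\theta)+o(1)>0$ and $K(1+o(1))$.

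Near $\bar y$, the function $q$ is strongly convex in $(\theta,\varphi)$ uniformly in $K$. So the whole flow line has length $\bar\theta-\theta_2+o(1)$. Along it, $q(y(s))=E(\theta_2+s)+o(1)$ uniformly.

Consider any point at angular distance $\pi-2(\psi_2+s)$ from $y(s)$ whose value is at most $q(y(s))$. It must tend to the equator, at longitude $\theta_1-s$ or $\theta_1+3s$. However,
$$\min\{E(\theta_1-s),\,E(\theta_1+3s)\}>E(\theta_2+s)\qquad\text{for }0\le s\le\bar\theta-\theta_2.$$
At $\theta_0=0$ this holds because $\sin(s-\kappa)$ and $-\sin(3s+\kappa)$ are both smaller than $\sin(s+\kappa)\le1/4$. It persists for small $\theta_0$. So for large $K$ no such point exists, including at the endpoint $\bar y$.

Lemma 5.2 now brings the runs arbitrarily close to $\bar y$ without a jump, and Lemma 5.3 captures them. As $\bar y^{(1)}<0$, their limits are not global minimizers.

Finally, fix a large $K$. We have shown that every sequence of runs with $\rho\to\infty$ and coefficients converging to $(B,b)$ has a failing subsequence. Failure therefore occurs for all large $\rho$ and all coefficients in a neighborhood of $(B,b)$. ∎

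## 6 Discussion

Taking $\sigma$ between $1/3$ and $1/2$ turns ordinary backtracking into a global method for (1). Minimizing exactly along each ray does not, although adding either the guard (4) or the Armijo test repairs it.

Our negative results have two limitations. First, the constant $1/3$ is sharp over initializations in $H$. For the single initialization $x_0=0$, we only locate the threshold in $[4/45,1/3]$. Second, Theorem 5.1 is asymptotic and gives no numerical values for $K$ and $\rho$. Its instances are badly conditioned, and their two minimum values differ by a small fraction of $f(0)-f(x_\star)$. We do not know whether exact line search can lose a substantial fraction of the optimal decrease.

## Appendix A. Proof of Lemma 4.2

Let $B=A+\gamma I\succeq0$, $u=-g/G$, $s=u^Tx_+$ and $Q^B=\delta^TB\delta=Q-aD$. The guard says that
$$S:=\ell^2(\chi-\eta\,u^TBu)\ge0,$$
so $\chi\ge0$. Substitute $g=A_\star\delta+ex$ into $D_+-D=-2\eta g^T\delta_+-\ell^2$ and polarize. This gives
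$$D_+=\chi D-\eta(Q^B+Q_+)-W,\qquad W=S+\eta e(r_+^2-r_\star^2).\tag{14}$$
We also have
$$r_+^2-r^2=2\ell s-\ell^2,\qquad u^TA_\star\delta_++es=-S/(\eta\ell).\tag{15}$$
Optimality of the step gives $u^Tg_+\le0$, with equality if $S>0$. By (15),
$$S\ge\eta\ell s(e_+-e),\quad\text{with equality if }S>0.\tag{16}$$

### A.1 Steps that do not cross $\|x\|=r_\star$ inward

Suppose $r_+\ge r$. Then (15) and (16) give
$$W/\eta\ge P+\tfrac12(e+e_+)(r_+^2-r^2).$$
If $e+e_+<0$, write $r_+=r+k(r_\star-r)$ with $0\le k\le2$. The last term is then at least $-(1-k/2)\max\{k,k^2\}P\ge-\frac{16}{27}P$. So in all cases $W\ge\eta P/3$.

If $r_+<r\le r_\star$, then $W\ge\eta P$ directly. If $r_\star\le r_+<r$, then $W\ge\eta P_+$.

By (6) and (14), all of these steps have type I, which implies (12) when $e\ge0$. When $e<0$, we have $W\ge\eta P/3$, so $D_+\le D+\eta|e|D-\eta\Delta$. Then (12) follows from
$$|e|D\le P/12+3\rho D^2/r_\star\le\Delta/2+3aD^2/D_c.$$

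### A.2 Inward crossings

Let $r_+<r_\star<r$. Put $N=r_\star^2-r_+^2$ and $\mathcal E=\eta eN$, so that $W=S-\mathcal E$. Factoring gives
$$eN\le P|e_+|/e,\qquad(eN)^2\le PP_+.\tag{17}$$

The step passes through a point $x_+-\bar\ell u$ of norm $r_\star$, where $\bar\ell=s+\sqrt{s^2+N}$. Let $\bar Q$ be the value of $Q$ there. Optimality gives $\bar Q\ge2\Delta_+\ge Q_++P_+/3$, and convexity along the segment then gives $Q\ge\bar Q$. Hence
$$\bar Q-Q_+\ge P_+/3,\qquad Q\ge2\Delta_+,\qquad\Delta-\Delta_+\ge P/4.\tag{18}$$

If $\mathcal E\le S+\frac\eta2(Q^B+Q_+)$, then (14) and (18) show that the step has type I and satisfies (12). We may therefore assume
$$\mathcal E>S+\tfrac\eta2(Q^B+Q_+).\tag{19}$$

**The size of the step.** We claim that $r^2-r_+^2\le2\ell^2$. Otherwise (15) gives $r^2-r_+^2<-4\ell s$. By (16),
$$\mathcal E\le\tfrac\eta4(e-e_+)(r^2-r_+^2)\le S,$$
contrary to (19). Next,
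$$\chi\ell^2\le S+2\eta(Q^B+Q_+)\le4\mathcal E\le8\eta e\ell^2\le8(1-\chi)\ell^2.$$
Thus $1/9\le\eta\nu\le1$, and (7) gives $\ell\ge\sqrt D/18$.

Conversely, (17), (18) and (7) give
$$\mathcal E\le\eta\sqrt{3PQ}\le\eta(2Q+P)\le2\ell\sqrt D.$$
Since $(\ell-\sqrt D)^2\le D_+\le D+\mathcal E$, we get $\ell\le4\sqrt D$. Altogether,
$$D_+\le\chi D+\mathcal E\lesssim\mathcal E\lesssim D.$$

We also have $eN\le4\rho\ell^4/r_\star\lesssim aD^2/D_c$. As (14) gives $D_+\le D-\eta Q+\mathcal E$, inequality (12) follows from (18). Finally, (17)–(19) yield
$$(aD_+)^2\le Q_+^2\le4PP_+\le96\Delta_+(\Delta-\Delta_+).$$

**The landing point.** Let $\mu=a+\nu\sqrt\chi\le2\nu$. We have $u^TBu\le9\chi\nu$ and $Q_+\le18\nu\mathcal E$. Hence $u^TA_\star u\lesssim\mu$ and
$$J:=|u^TA_\star\delta_+|\le\sqrt{u^TBu\cdot Q_+}+a\sqrt{D_+}\lesssim\mu\sqrt{\mathcal E}.$$
If $s>0$, then (16) forces $S=0$, and (15) gives $es=J$. So for either sign of $s$,
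$$\eta e\bar\ell\le2\eta J+\eta e\sqrt N\lesssim\sqrt{\mathcal E}.$$
By (18),
$$\frac{\rho N^2}{6r_\star}\le\bar Q-Q_+\le2J\bar\ell+\bar\ell^2u^TA_\star u.$$
Multiplying by $(\eta e)^2\le1$ shows that $\mathcal E\lesssim\mu r_\star/\rho$.

If $\nu\sqrt\chi\le2a$, this gives $D_+\lesssim D_c$, and the step has type III. Otherwise $e\ge\nu/2$ and $\eta e\ge1/18$, so $|e_+|\le\rho N/r_\star\lesssim e\sqrt\chi$. Then
$$\Delta_+\le eN+|e_+|N/3\lesssim P|e_+|/e\lesssim\sqrt\chi\,(\Delta-\Delta_+),$$
and the step has type II. ∎

## Appendix B. Proofs from Section 5

Here $o(1)$ refers to $\rho\to\infty$, and constants may depend on the limiting $q$. Let $\ell_t=\|x_{t+1}-x_t\|$, and let $\vartheta_t$ be the angle between $n_t$ and $n_{t+1}$. With $\tilde\tau_t=-\sin\vartheta_t\,n_t+\cos\vartheta_t\,\tau_t$, we have
$$n_{t+1}=\cos\vartheta_t\,n_t+\sin\vartheta_t\,\tau_t,\qquad u_t=-\cos(\alpha_t+\vartheta_t)\,n_{t+1}+\sin(\alpha_t+\vartheta_t)\,\tilde\tau_t.$$
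The relation $u_t\perp u_{t+1}$ therefore gives
$$|\cos(\alpha_{t+1}-\alpha_t-\vartheta_t)|\le\tfrac12\|\tilde\tau_t-\tau_{t+1}\|^2.\tag{20}$$
Both ends of a step approach the sphere, so
$$\ell_t(\ell_t-2\cos\alpha_t)=o(1).\tag{21}$$

### B.1 Proof of Lemma 5.2

Restart the index at the given iterate and put $s_t=\sum_{j<t}\vartheta_j$. Extend $y$ slightly beyond $\bar s$ and fix a small $\epsilon>0$. Let $T$ be the first $t$ with $\ell_t>\epsilon$ or $s_t\ge\bar s$, and let $m=\max_{t<T}\ell_t$ (zero if $T=0$).

Up to time $T$, the points $n_t$ form an Euler scheme for $y'=\tau(y)$ with an $o(1)$ error in the vector field. Grönwall's inequality gives
$$\|n_t-y(s_t)\|=O(m)+o(1).$$
So $\|w(x_t)\|$ stays bounded away from zero. Since exact line search drives the gradient to zero, $T$ is finite.

Let $t<T$. If $\sin\alpha_t\ge1/2$, then $\ell_t\le3\vartheta_t$. Otherwise $f$ has second derivative at least $\rho/2$ along the step, and decreases by at least $\rho\ell_t^2/4$. The total decrease is bounded, so
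$$\sum_{j<t}\ell_j^2\le3ms_t+o(1)\qquad\text{for }t\le T.$$
The right side of (20) is $O(\ell_t^2)$. Summing gives
$$\alpha_t\equiv\psi_0+s_t+O(ms_t)+o(1)\pmod{\pi/2}.$$
For small $\epsilon$, the right side lies in $[-o(1),\pi/2-2\epsilon]$. By (21), every step up to time $T$ has length either $o(1)$ or at least $2\sin2\epsilon-o(1)>\epsilon$. Hence $m=o(1)$.

Pass to a subsequence with $s_T\to s\le\bar s$, and fix $s'\in(0,s)$. By (20), consecutive angles differ by $\pi/2+o(1)$ modulo $\pi$. So one of the first two iterates with $s_t\ge s'$ has $\alpha_t\to\psi_0+s'$. Its ray meets the unit sphere at a point tending to $z(s')$, yet the minimizer on that ray tends to $y(s')$. Thus $F(s')\ge0$.

If $s_T\ge\bar s$, we obtain the first alternative. Otherwise $\ell_T>\epsilon$, so $\alpha_T\to\psi_0+s$ and $x_{T+1}\to z(s)$. It remains to show $F(s)\le0$.

If $\|x_T\|\ge1$, the ray also crosses the sphere at a point tending to $y(s)$. If $\|x_T\|<1$, then $\cos\alpha_T>0$ forces $1-\|x_T\|=O(1/\rho)$, so $f(x_T)\to q(y(s))$. Either way $f(x_{T+1})\le q(y(s))+o(1)$, as required. ∎

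### B.2 Proof of Lemma 5.3

In polar coordinates near $\bar y$, the function $f$ is strongly convex uniformly in large $\rho$. It thus has a local minimizer $\bar x\to\bar y$, and near $\bar y$,
$$\|x-\bar x\|^2\lesssim f(x)-f(\bar x)\lesssim\|\nabla f(x)\|^2.$$
Fix a small neighborhood $U$ of $(\bar y,\bar\psi)$, with angles taken modulo $\pi/2$. Suppose the iteration starts within $\epsilon$ of this pair. We derive bounds that hold until it leaves $U$, and they will show that it never does.

In $U$ we have $G_t:=\|\nabla f(x_t)\|\asymp\|w(x_t)\|$. Hence $\|x_t\|-1=O(1/\rho)$ and $f(x_t)=q(x_t)+o(1)$. The hypothesis on $q$ excludes the long alternative in (21). So the curvature along each step is of order $\rho$, and
$$\ell_t\asymp G_t/\rho,\qquad f(x_t)-f(x_{t+1})\asymp\ell_tG_t.$$
Thus $f(x_t)-f(\bar x)$ contracts by a factor $1-c/\rho$ per step, for some $c>0$. Moreover,
$$\ell_t\lesssim\sqrt{f(x_t)-f(\bar x)}-\sqrt{f(x_{t+1})-f(\bar x)},$$
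so $\sum_t\ell_t=O(\epsilon)$. It remains to control the angle.

We have $\|\tilde\tau_t-\tau_{t+1}\|=O(\ell_t/\|w(x_t)\|)=O(1/\rho)$. By (20), the angle changes by $O(\epsilon)+O(\rho^{-1/2})$ modulo $\pi/2$ during the first $\rho^{3/2}$ steps. After these steps, the sum of all remaining distances $\|x_t-\bar x\|$ is exponentially small in $\sqrt\rho$.

Let $\bar H=\nabla^2f(\bar x)$. Its eigenvalues are $\lambda_1\to h_1$, $\lambda_2\to h_2$ and $\lambda_3\sim\rho$. Write $\bar\lambda=u^T\bar Hu$ and $\Sigma=\|(\bar H-\bar\lambda I)u\|$, so that
$$\Sigma/\rho=\tfrac12|\sin2\alpha|+o(1).$$
Up to errors with exponentially small sum, the directions now follow the map
$$u\mapsto-(\bar H-\bar\lambda I)u/\Sigma.$$
Let $p_i$ be the squared coordinates of $u$ in the eigenbasis of $\bar H$. Computing $\det[u,\bar Hu,\bar H^2u]$ in this basis and in the Lanczos basis shows that the map increases $\Sigma^2$ by
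$$p_1p_2p_3\prod_{i<j}(\lambda_i-\lambda_j)^2\big/\Sigma^4=O(p_1p_2).$$
The map also multiplies $p_1/p_2$ by $(\bar\lambda-\lambda_1)^2/(\bar\lambda-\lambda_2)^2\ge1+c'/\rho$. It therefore raises $p_1/(p_1+p_2)\le1$ by $\gtrsim p_1p_2/\rho$.

It follows that $\sum_tp_1p_2=O(\rho)$, so $\Sigma^2/\rho^2$ changes by $o(1)$ in total. The angle moves by $o(1)$ modulo $\pi/2$ per step, so it stays within $o(1)$ of its value at the start of this phase. For small $\epsilon$ and large $\rho$, the iteration never leaves $U$, and $x_t\to\bar x$. ∎
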